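# Coherency of P-log programs without a causal order

Claude

*Autonomous unpublished manuscript*

## Abstract

Baral, Gelfond and Rushton showed that causally ordered, unitary P-log programs are coherent. We replace causal ordering by two conditions, *determinacy* and *separation*, which mention no order. For finite programs without observations or actions, we prove that a determinate, unitary program is separated if and only if it is *stably coherent*, that is, coherent under every restriction of the outcomes of its random experiments. The resulting class strictly contains the unitary programs whose coherency can be proved by a tableau, among them the causally ordered ones. The necessity of separation holds for the numbers written in the program, with no genericity assumption. For programs describing possibly cyclic Boolean networks with probabilities strictly between 0 and 1, restrictions are ordinary deliberate actions. When the regular part of such programs is acyclic, deciding separation is coNP-complete, while deciding plain coherency is $\mathrm{C_=P}$-hard.

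## 1 Introduction

This paper asks how much order a P-log program needs if its probability atoms are to mean what they say.

P-log (Baral, Gelfond and Rushton 2009, cited below as BGR) adds random attributes and causal probabilities to Answer Set Prolog. A statement $pr(a=y\mid_c B)=v$ enters the semantics as one factor of a product, which is then normalized. The conditional probability of $a=y$ given $B$ need not come out as $v$. Programs in which it always does are called *coherent*.

The main theorem of BGR says that causally ordered, unitary programs are coherent. Roughly, a program is unitary if its local probabilities add up to 1, and causally ordered if its random attributes can be generated one at a time in a fixed order. BGR derive the theorem from a more general criterion, the existence of a *unitary tableau*, in which the order may vary from branch to branch. Balai, Gelfond and Zhang (2019) gave a further condition, dynamic causal ordering. All three conditions require some experiment to come first.

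Cycles can certainly destroy coherency. Consider the program

$$random(a).\quad random(b).\quad pr(a\mid_c b)=3/4.\quad pr(b\mid_c a)=3/4.$$

Here $a$ and $b$ are Boolean, and unspecified probabilities default to $1/2$. The worlds $\{a,b\}$ and $\{\neg a,b\}$ have unnormalized probabilities $9/16$ and $1/8$, so $P(a\mid b)=9/11$.

Now consider the program $\Pi_{ring}$, with three random Boolean attributes and

$$pr(a\mid_c \neg b,c)=3/4.\qquad pr(b\mid_c \neg c,a)=3/4.\qquad pr(c\mid_c \neg a,b)=3/4.$$

Its pattern of dependence is borrowed from the "Lugano" process (see Baumeler and Wolf 2016a). Every attribute depends on both of the others, so none can come first. Yet the two worlds satisfying $\neg b,c$ have unnormalized probabilities $3/16$ and $1/16$. Hence $P(a\mid\neg b,c)=3/4$, and by symmetry the program is coherent.

We explain the difference by a condition on pairs of worlds, called separation. Our results concern finite, unitary programs without observations or actions.

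1. Every determinate, separated program is coherent, and remains so when the outcomes of its experiments are restricted (Theorem 1). Compared with the theorem of BGR and with their tableau criterion, the hypothesis is strictly weaker and the conclusion is stronger.
2. For determinate programs, separation is necessary for this stronger conclusion (Theorem 2). This is the main technical result.
3. Determinacy is necessary too, provided that all nondeterminism comes from random selections and each nontrivial experiment has an outcome whose probability is always stated explicitly (Theorem 3).

We do not characterize plain coherency. Proposition 2 shows that no condition checkable in the polynomial hierarchy does so, unless the hierarchy collapses.

Section 2 reviews P-log. Section 3 gives the sufficient condition and Section 4 the converse results. Section 5 discusses related work, and Section 6 concludes. Proofs are collected in the Appendix.

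## 2 Syntax and Semantics of P-log

We use the semantics of BGR and consider finite ground programs. Besides declarations and regular rules of Answer Set Prolog, a program $\Pi$ contains *random selection rules* and *pr-atoms*, of the respective forms

$$[r]\ random(a:\{Y:p(Y)\})\leftarrow K.\qquad\qquad pr_r(a=y\mid_c B)=v.$$

Here $a$ is an attribute term, $K$ and $B$ are sets of extended literals, and $v\in[0,1]$.

The *possible worlds* of $\Pi$ are the answer sets of a translation of its logical part. We say that $r$ *fires* in a possible world $W$ if $W$ satisfies $K$. In that case $W$ gives $a$ exactly one value, written $W(r)$, which lies in the *dynamic range* $\{y\in range(a):p(y)\in W\}$. A pr-atom for $r$ *applies* in $W$ if $r$ fires in $W$ and $W$ satisfies its body $B$.

We adopt the standing Conditions 1–3 of BGR. In any possible world:

1. at most one selection rule for a given attribute term fires;
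2. at most one pr-atom with a given head $a=y$ applies;
3. if a pr-atom with head $a=y$ applies, then $y$ is in the dynamic range.

When $r$ fires in $W$, each $y\in range(a)$ has a *causal probability* $\pi_r^W(y)$. It is $v$ if a pr-atom assigning $v$ to $a=y$ applies, and it is 0 outside the dynamic range. The remaining values share equally what is left of 1. The program is *unitary* if every $\pi_r^W$ is a probability distribution, which is a restatement of the definition in BGR.

The unnormalized probability of $W$ is

$$\hat\mu(W)=\prod_{r\text{ fires in }W}\pi_r^W(W(r)).$$

If some possible world has $\hat\mu(W)>0$, normalizing $\hat\mu$ gives the probability function $P_\Pi$.

**Definition 1** [Coherency]
A program without observations or actions is *coherent* if $P_\Pi$ is defined and $P_\Pi(a=y\mid K\wedge B)=v$ for every pr-atom $pr_r(a=y\mid_c B)=v$ with $P_\Pi(K\wedge B)>0$, where $K$ is the body of $r$. □

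For a general program $\Pi$, BGR require that $P_\Pi$ be defined, and impose the equations on the program $\Pi'$ obtained by deleting observations and actions. So $\Pi$ is coherent whenever $\Pi'$ is coherent and $P_\Pi$ is defined. The hypothesis of their theorem must also be read as one about $\Pi'$. For instance, the program consisting of $random(a)$, $pr(a)=1/2$, $a\leftarrow not\ b$ and $do(b)$ is causally ordered, but without the action it gives $a$ probability 1.

From now on, programs are unitary and contain no observations or actions unless we add them explicitly. We write $\Omega$ for the set of possible worlds with $\hat\mu(W)>0$, and *world* without qualification means a member of $\Omega$.

## 3 Proving Coherency without a Causal Order

Causal ordering does two jobs. It makes the random outcomes determine the world, and it keeps an outcome from influencing its own probability. We introduce one condition for each.

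### 3.1 Determinate and separated programs

**Definition 2** [Trials]
Suppose $r$ fires in a world $W$, and let $D$ be the support of $\pi_r^W$. The pair $t=(r,D)$ is called a *trial*, and is said to *occur* in $W$. We write $D_t=D$, $W(t)=W(r)$ and $\pi_t^W=\pi_r^W$. □

If no value in a dynamic range has probability zero, a trial is just a rule together with one of its dynamic ranges. The next condition then concerns only the logical part of the program.

**Definition 3** [Determinate programs]
A *choice* $x$ selects an outcome $x_t\in D_t$ for every trial $t$. A world $W$ *agrees* with $x$ if $W(t)=x_t$ for every trial $t$ occurring in $W$. A program is *determinate* if every choice agrees with exactly one world. □

**Definition 4** [Clash]
Worlds $W$ and $W'$ *clash at* $r$ if $r$ fires in both, $\pi_r^W=\pi_r^{W'}$, and $W(r)\ne W'(r)$. □

**Definition 5** [Separated programs]
A pr-atom is *proper* if its value satisfies $0<v<1$. A program is *separated* if the following holds for every proper pr-atom $pr_r(a=y\mid_c B)=v$. Whenever $r$ fires in two worlds and exactly one of them satisfies $B$, these worlds clash at some rule other than $r$. □

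Intuitively, a disagreement about $B$ must be accounted for by another experiment, which was run with the same odds in both worlds and came out differently. That experiment may be chosen separately for each pair of worlds.

**Example 1** [Monty Hall]
In the Monty Hall program of BGR, $prize$ and $selected$ are uniformly random doors, and $open$ is selected from the doors different from both. The only pr-atom is

$$pr(open=2\mid_c can\_open(2),can\_open(3))=4/5.$$

There is one trial for $prize$, one for $selected$, and one for each dynamic range of $open$. A choice fixes the first two attributes, hence the range of $open$, and hence its value. So the program is determinate.

Two worlds which disagree on the body of the pr-atom differ on $prize$ or on $selected$, and they clash there. So the program is separated. □

**Example 2** [The ring]
The program $\Pi_{ring}$ has one world for each assignment to $a,b,c$, so it is determinate. By symmetry, we need only check separation for the first pr-atom.

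Let $W$ satisfy $\neg b,c$, and let $W'$ fail to do so. In $W$ the distributions of $b$ and $c$ are both uniform. There are three cases.

- If $W'$ contains $b$ and $c$, the pr-atom for $b$ does not apply in $W'$, and the worlds clash at the rule for $b$.
- If $W'$ contains $\neg b$ and $\neg c$, they likewise clash at the rule for $c$.
- If $W'$ contains $b$ and $\neg c$, the worlds differ on both attributes. The pr-atom for $b$ requires $a$ and the one for $c$ requires $\neg a$. So one of them does not apply in $W'$, which gives a clash.

Thus $\Pi_{ring}$ is separated. The same argument works with any three numbers from $(0,1)$. In contrast, the two-attribute program of the introduction is not separated, as the worlds $\{a,b\}$ and $\{\neg a,\neg b\}$ show. □

### 3.2 Restrictions and stable coherency

A causal probability ought to remain valid when we tamper with other experiments. We consider tampering which forbids some outcomes of a trial and preserves the odds among the rest. A die may be rerolled until it shows an even number, or simply placed on the table with a given face up.

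For a distribution $\pi$ and a set $S$ with $\pi(S)>0$, let $\pi(y\mid S)$ be $\pi(y)/\pi(S)$ if $y\in S$, and 0 otherwise.

**Definition 6** [Restrictions]
A *restriction* $R$ selects a nonempty set $R_t\subseteq D_t$ for every trial $t$. The unnormalized probability of a world under $R$ is

$$\hat\mu^R(W)=\prod_{t\text{ occurs in }W}\pi_t^W\bigl(W(t)\mid R_t\bigr).$$

It extends to sets of worlds by summation. □

After a restriction, the new value of a pr-atom can depend on the probabilities of the other outcomes. We therefore group the worlds in which it applies by their whole distribution.

**Definition 7** [Contexts]
Let $q$ be a pr-atom for $r$, and let $\pi$ be a distribution. The set of worlds $W$ in which $q$ applies and $\pi_r^W=\pi$, if nonempty, is a *context* of $q$. Its *distribution* is $\pi$, and its *trial* is $(r,\operatorname{supp}\pi)$. The context is *proper* if $q$ is. □

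**Definition 8** [Stable coherency]
A program is *stably coherent* if, for every restriction $R$, we have $\hat\mu^R(\Omega)>0$ and

$$\hat\mu^R(\{W\in C:W(t)=y\})=\pi(y\mid R_t)\,\hat\mu^R(C)\tag{1}$$

whenever $C$ is a context, with trial $t$ and distribution $\pi$, of a pr-atom with head $a=y$. □

Stable coherency implies coherency: take $R_t=D_t$ for all $t$, and sum (1) over the contexts of a pr-atom.

**Theorem 1** [Sufficient Conditions for Stable Coherency]
*Every determinate, separated, unitary program is stably coherent, and hence coherent. Moreover, $\hat\mu^R(\Omega)=1$ for every restriction $R$.* □

### 3.3 Comparison with tableaux

The next definition isolates the properties of tableaux that we need.

**Definition 9** [Causal trees]
A *causal tree* for $\Pi$ is a finite rooted tree whose leaves correspond one-to-one to the possible worlds of $\Pi$, and whose inner nodes are labeled by selection rules, subject to the following conditions.

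- (T1) If a node is labeled $r$, then $r$ fires in all possible worlds below it. These agree on the dynamic range of $r$ and on the body of every pr-atom for $r$.
- (T2) The children of that node correspond to distinct outcomes of $r$, including all outcomes of positive causal probability. Every $W$ below the child for $y$ has $W(r)=y$.
- (T3) Every rule which fires in $W$ labels a node on the path to $W$. □

A unitary tableau representing a unitary program, in the sense of Appendix I of BGR, gives a causal tree. Condition (T1) comes from their definition of a node being ready to branch. Condition (T2) holds because the causal probabilities on the outgoing arcs sum to 1, and (T3) holds because tableaux are maximal. BGR construct such a tableau for every causally ordered, unitary program (their Proposition 6 and the proof of their Theorem 1).

**Proposition 1** [Trees are a special case]
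*Every unitary program with a causal tree is determinate and separated. The program $\Pi_{ring}$ is determinate, separated and unitary, and has no causal tree.* □

## 4 Necessary Conditions for Stable Coherency

One might expect that carefully tuned numbers could make the errors caused by a cycle cancel. Our main theorem says that, in a determinate program, they cannot cancel under all restrictions unless the program is separated.

**Theorem 2** [Characterization of Stable Coherency]
*A determinate, unitary program is stably coherent if and only if it is separated.* □

The theorem allows conditional selection rules, dynamic ranges, default probabilities and zero probabilities.

Determinacy is not necessary in general, since (1) says nothing about a trial which has no pr-atoms. It becomes necessary once enough probabilities are stated and the regular rules add no nondeterminism of their own.

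**Definition 10** [Explicit programs]
A program is *explicit* if every trial $t$ with $|D_t|\ge2$ has an outcome $y\in D_t$ whose probability is assigned by a pr-atom in every world in which $t$ occurs. □

**Theorem 3** [Necessity of Both Conditions]
*Let $\Pi$ be unitary and explicit, and suppose that no choice agrees with two different worlds. Then $\Pi$ is stably coherent if and only if it is determinate and separated.* □

**Example 3** [Logical nondeterminism]
Consider the program

$$h\leftarrow not\ \neg h.\quad \neg h\leftarrow not\ h.\quad random(a).\quad pr(a\mid_c h)=1/3.\quad pr(a\mid_c\neg h)=1/2.$$

It is explicit and stably coherent, but it is neither determinate nor separated. So the assumptions about choices in Theorems 2 and 3 cannot simply be dropped. □

### 4.1 Updates by actions

In the following class of programs, every restriction can be expressed with the $do$ operator of P-log.

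**Definition 11** [Boolean network programs]
A unitary program is a *Boolean network program* if

1. every selection rule has the form $random(a)$, where $a$ is Boolean and occurs in the head of no regular rule;
2. every assignment to the random attribute terms is contained in exactly one possible world; and
3. all pr-atoms are proper. □

The bodies of the pr-atoms are arbitrary, so the network may have cycles.

**Corollary 1** [Coherency under Actions]
*A Boolean network program $\Pi$ is separated if and only if*

$$P_{\Pi\cup do(I)}(a=y\mid B)=v$$

*for every pr-atom $pr(a=y\mid_c B)=v$ of $\Pi$ and every assignment $I$ to a set of random attribute terms other than $a$ such that $P_{\Pi\cup do(I)}(B)>0$.* □

This equation is the P-log form of Pearl's (2000) requirement that an intervention leave the other mechanisms unchanged. With three-valued attributes, actions alone no longer force separation.

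**Example 4** [Why restrictions are needed]
Let $a$ and $b$ be random with range $\{0,1,2\}$, and let

$$pr(a=0)=1/2.\quad pr(b=0)=1/2.\quad pr(a=1\mid_c b=0)=1/8.\quad pr(b=1\mid_c a=0)=1/8.$$

The values of $16\hat\mu$ are as follows.

| | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|
| $a=0$ | 4 | 1 | 3 |
| $a=1$ | 1 | 1 | 1 |
| $a=2$ | 3 | 1 | 1 |

The program is determinate and coherent. After an action on either attribute, the other obeys its pr-atoms. However, the worlds $(a,b)=(1,0)$ and $(0,1)$ show that it is not separated.

Now restrict both attributes to $\{0,1\}$. The worlds $(0,0)$ and $(1,0)$ receive the weights $16/25$ and $2/15$. The probability of $a=1$ given $b=0$ becomes $5/29$, whereas (1) requires $1/5$. □

### 4.2 The cost of checking coherency

The class $\mathrm{C_=P}$ has as a complete problem the question whether two Boolean circuits have equally many satisfying assignments (see Wagner 1986).

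**Proposition 2** [Complexity]
*For Boolean network programs with an acyclic regular part and rational probabilities, deciding separation, or equivalently stable coherency, is coNP-complete. Deciding coherency of such programs is $\mathrm{C_=P}$-hard, and hence is not in the polynomial hierarchy unless the hierarchy collapses.* □

## 5 Relation with other work

### 5.1 Conditions based on orders and trees

Balai, Gelfond and Zhang (2019) revise the semantics of P-log and prove coherency for dynamically causally ordered, unitary programs. Their condition still uses an ordering of the random attribute terms, in which the earlier terms settle which pr-atoms apply to the next. No term of $\Pi_{ring}$ can begin such an ordering. Since their semantics differs from the one used here, we make no formal claim of inclusion. Proposition 1 does cover every unitary program whose ordering, static or dynamic, unfolds into a causal tree.

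Orders which depend on the branch also underlie CP-logic (Vennekens, Denecker and Bruynooghe 2009) and contingent Bayesian networks (Milch et al. 2005). The device of drawing all random outcomes in advance, which we use in Definition 3 and in the proof of Theorem 1, is familiar from Independent Choice Logic (Poole 1997).

### 5.2 Processes without causal order

Baumeler and Wolf (2016a, 2016b) study loops of communicating parties which remain consistent whatever local operations the parties perform. They characterize the deterministic ones by the uniqueness of fixed points. The Lugano process, due to Araújo and Feix and to Baumeler and Wolf, is the standard example.

Dourdent et al. (2025, 2026) characterize these loops by *pairwise exclusivity*: any two events must give some party the same input and different outputs. Our notion of a clash is this relation, with causal distributions as the inputs. For unconditional selections with fixed ranges, the counting in Step 1 of our proof of Theorem 1 amounts to the sufficiency of their criterion.

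The necessity results of that literature quantify over all local operations. In P-log terms, each row of each probability table may be rewritten independently. Theorem 2 has a much weaker hypothesis. The tables are fixed, and a restriction treats all occurrences of a trial alike. Example 4 shows that with fixed tables the answer depends on which interventions are allowed.

### 5.3 Cube orientations and cyclic networks

Szabó and Welzl (2001) characterize unique sink orientations of a cube by a condition on pairs of vertices. Our Lemma 4 is a real-valued analogue of their result. Its induction on the subcube spanned by a closest offending pair follows that literature (see also Bosshard and Gärtner 2017).

Baier et al. (2023) study distributions which agree with the tables of a cyclic Bayesian network. Coherency instead asks whether one particular distribution, the normalized product, agrees with them. Everett and Fischer (2020) show that a two-variable distribution equal to the product of its two conditionals must be independent. The ring shows that context-specific tables on three variables leave more room.

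## 6 Conclusion and Future Work

For determinate, unitary programs, a condition on pairs of worlds decides exactly whether the causal probabilities are conditional probabilities under every restriction. Causal orders and tableaux are special ways of meeting this condition.

Two questions remain. The first is to characterize stable coherency when the regular rules are themselves nondeterministic, as in Example 3. The second is to find query answering algorithms for separated programs, where worlds cannot in general be built one experiment at a time.

## 7 Appendix: Proofs of major theorems

Throughout, $\Pi$ is unitary and $T$ is its set of trials.

### 7.1 Sufficiency

**Lemma 1** [Distribution of a trial]
*Let $t=(r,D)$ occur in $W$. Then $\pi_t^W$ is determined by $t$ and the set of proper pr-atoms for $r$ which apply in $W$. If this set is empty, $\pi_t^W$ is uniform on $D$.*

**Proof:** This is clear if $|D|=1$. Otherwise every member of $D$ has probability strictly between 0 and 1, so its probability is either assigned by a proper pr-atom or is the default. The default probabilities are equal, and the total over $D$ is 1. □

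**Lemma 2** [Counting]
*Let $(D_e)_{e\in E}$ be a finite family of finite nonempty sets. For $j=1,\dots,m$, let $\sigma_j\in\prod_{e\in E_j}D_e$, where $E_j\subseteq E$. Every member of $\prod_{e\in E}D_e$ extends $\sigma_j$ for exactly one $j$ if and only if*

*(a) for $j\ne k$, the assignments $\sigma_j$ and $\sigma_k$ differ at some $e\in E_j\cap E_k$, and*

*(b) $\sum_j\prod_{e\in E_j}|D_e|^{-1}=1$.*

**Proof:** Condition (a) says that the sets of total extensions of the $\sigma_j$ are disjoint. The $j$-th term of (b) is the fraction of total assignments which extend $\sigma_j$. □

**Proof of Theorem 1:** Call a pair $e=(t,\pi)$ a *setting* if, for some world $W$, the trial $t$ occurs in $W$ and $\pi_t^W=\pi$. We then say that $e$ occurs in $W$, with outcome $W(t)$. A *fine choice* $\omega$ selects $\omega_e\in D_t$ for every setting $e=(t,\pi)$. Agreement of a world with $\omega$ is defined as for choices. Two worlds clash exactly when some setting occurs in both with different outcomes.

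*Step 1. Every fine choice $\omega$ agrees with exactly one world $W_\omega$.*

By determinacy and Lemma 2, any two distinct worlds $W,W'$ give different outcomes to a trial $t$ occurring in both, and

$$\sum_{W\in\Omega}\ \prod_{u\text{ occurs in }W}|D_u|^{-1}=1.\tag{2}$$

If $\pi_t^W=\pi_t^{W'}$, the two worlds clash. If not, Lemma 1 gives a proper pr-atom for the rule of $t$ which applies in exactly one of them, and they clash by separation.

So condition (a) of Lemma 2 holds when worlds are viewed as partial assignments to settings. Each trial occurring in a world contributes exactly one setting, so condition (b) is (2). This proves the claim.

*Step 2. Let $C$ be a proper context with trial $t$ and distribution $\pi$, and let $e=(t,\pi)$. Whether $W_\omega\in C$ does not depend on $\omega_e$.*

Suppose that $W_\omega\in C$ and that $\omega'$ differs from $\omega$ only at $e$. If $e$ did not occur in $W_{\omega'}$, that world would also agree with $\omega$. It would then equal $W_\omega$, in which $e$ does occur. Hence $e$ occurs in both worlds.

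They cannot clash at a rule other than that of $t$, because $\omega$ and $\omega'$ coincide on all other settings. By separation, they agree on the body of the pr-atom defining $C$. Therefore $W_{\omega'}\in C$.

*Step 3. The equations (1) hold.*

Fix a restriction $R$. Draw the coordinates of $\omega$ independently, giving $\omega_{(t,\pi)}$ the distribution $\pi(\cdot\mid R_t)$. By Step 1,

$$\Pr(W_\omega=W)=\Pr(W\text{ agrees with }\omega)=\hat\mu^R(W).$$

In particular $\hat\mu^R(\Omega)=1$. For $C$ and $e$ as in Step 2, the event $W_\omega\in C$ is independent of $\omega_e$, and on this event $W_\omega(t)=\omega_e$. Hence

$$\Pr\bigl(W_\omega\in C,\ W_\omega(t)=y\bigr)=\pi(y\mid R_t)\,\Pr(W_\omega\in C),$$

which is (1).

It remains to consider pr-atoms which are not proper. If the value is 0, both sides of (1) vanish. If it is 1, both sides equal $\hat\mu^R(C)$. □

**Proof of Proposition 1:** From a causal tree, delete every child whose outcome has causal probability zero, together with its descendants. Every remaining inner node keeps a child, and by (T3) the remaining leaves are exactly the members of $\Omega$. By (T1) and (T2), each remaining inner node determines a trial $t$ and has one child for each member of $D_t$.

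A choice $x$ defines a path from the root, which takes the child $x_t$ at each node with trial $t$. By (T2) and (T3), a world agrees with $x$ if and only if it is the end of this path. So the program is determinate.

Now let $r$ fire in two worlds which disagree on the body of a pr-atom for $r$. Let $r'$ label their last common ancestor. By (T1) and (T2) they clash at $r'$. By (T1) they also agree on the bodies of all pr-atoms for $r'$, so $r'\ne r$. Thus the program is separated.

Finally, $\Pi_{ring}$ is unitary, and it is determinate and separated by Example 2. Each of its three bodies is true in some worlds and false in others, so no rule satisfies (T1) at the root. □

### 7.2 Necessity

We first turn (1) into a family of linear identities.

**Lemma 3** [Exchanging outcomes]
*Let $\Pi$ be stably coherent, let $C$ be a proper context with trial $t$, and let $R$ be a restriction. Then*

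$$A(w)=\sum_{\substack{W\in C\\ W(t)=w}}\ \prod_{\substack{u\ne t\\ u\text{ occurs in }W}}\pi_u^W\bigl(W(u)\mid R_u\bigr)$$

*has the same value for all $w\in D_t$.*

**Proof:** Let $\pi$ be the distribution of $C$, and let $a=y$ be the head of its pr-atom. Since the pr-atom is proper, $y\in D_t$.

The numbers $A(w)$ do not involve $R_t$. So, given $w\in D_t\setminus\{y\}$, we may take $R_t=\{y,w\}$. With $s=\pi(y\mid R_t)\in(0,1)$, equation (1) reads

$$sA(y)=s\bigl(sA(y)+(1-s)A(w)\bigr).$$

Hence $A(y)=A(w)$. □

Until the end of the proof of Theorem 2, assume that $\Pi$ is determinate and stably coherent.

We pass from worlds to choices, which have the advantage of forming a product set. Let $W_x$ be the world agreeing with the choice $x$. For a context $C$, write $x\in C$ if $W_x\in C$. For each trial $u$, define a strictly positive distribution on $D_u$ by

$$p_u^x=\begin{cases}\pi_u^{W_x}&\text{if }u\text{ occurs in }W_x,\\ \text{the uniform distribution}&\text{otherwise.}\end{cases}$$

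We will use two facts.

**(F1)** *If $p_u^x\ne p_u^{x'}$, then some proper context with trial $u$ contains exactly one of $x$ and $x'$.*

Indeed, one of the two distributions, say $p_u^x$, is not uniform. Then $u$ occurs in $W_x$, and by Lemma 1 some proper pr-atom for its rule applies there. The context of this pr-atom which contains $x$ has distribution $p_u^x$, so it does not contain $x'$.

**(F2)** *For every proper context $C$ with trial $t$, and every restriction $R$, the following sum over choices is the same for all $w\in D_t$:*

$$\sum_{\substack{z\in C\\ z_t=w}}\ \prod_{u\ne t}p_u^z(z_u\mid R_u).$$

To see this, group the choices $z$ by their world $W$. Within a group, the coordinates of the trials occurring in $W$ are fixed. The other coordinates vary freely, and the factor of each sums to 1. So the sum is the number $A(w)$ of Lemma 3.

We say that two choices $x,x'$ *weakly clash at* $u$ if $x_u\ne x'_u$ and

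$$p_u^x(\cdot\mid\{x_u,x'_u\})=p_u^{x'}(\cdot\mid\{x_u,x'_u\}).$$

This asks only that the odds between the two outcomes be equal. The next lemma produces weak clashes, and the one after it strengthens them.

**Lemma 4** [Weak clashes]
*Let $C$ be a proper context with trial $t$. If $x\in C$ and $x'\notin C$, then $x$ and $x'$ weakly clash at some $u\ne t$.*

**Proof:** Suppose not. Among all counterexamples $(C,x,x')$, over all proper contexts, take one for which $J=\{u:x_u\ne x'_u\}$ is smallest. Clearly $J\neq\emptyset$.

We may assume that $t\in J$. Otherwise $x$ and $x'$ weakly clash nowhere, so $p_u^x\ne p_u^{x'}$ for any $u\in J$. Then (F1) gives, possibly after exchanging $x$ and $x'$, a counterexample with trial $u$ and the same set $J$.

Let $Q=\prod_{u\in T}\{x_u,x'_u\}$. For $z\in Q$ and $u\in J$, put

$$\epsilon_u(z)=\begin{cases}1&\text{if }z_u=x_u,\\-1&\text{if }z_u=x'_u,\end{cases}\qquad\qquad m_u(z)=p_u^z(x_u\mid\{x_u,x'_u\}).$$

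Take $R_u=\{x_u\}$ for $u\notin J$. For $u\in J\setminus\{t\}$, let $R_u$ be any of $\{x_u\}$, $\{x'_u\}$ and $\{x_u,x'_u\}$. As a function of $z\in Q$, the factor $p_u^z(z_u\mid R_u)$ is then, respectively,

$$f_u^1=\frac{1+\epsilon_u}{2},\qquad f_u^2=\frac{1-\epsilon_u}{2},\qquad f_u^3=\epsilon_um_u+f_u^2.$$

Subtract the sum in (F2) for $w=x'_t$ from the sum for $w=x_t$. Choices outside $Q$ contribute nothing, so

$$\sum_{\substack{z\in Q\\ z\in C}}\epsilon_t(z)\prod_{u\in J\setminus\{t\}}f_u(z)=0\tag{3}$$

for every selection of functions $f_u\in\{f_u^1,f_u^2,f_u^3\}$.

The left side of (3) is linear in each $f_u$. Hence (3) also holds for

$$f_u=f_u^3-f_u^2-m_u(x')\,(f_u^1-f_u^2)=\epsilon_u\cdot\bigl(m_u-m_u(x')\bigr).$$

That is,

$$\sum_{\substack{z\in Q\\ z\in C}}\ \prod_{u\in J}\epsilon_u(z)\prod_{u\in J\setminus\{t\}}\bigl(m_u(z)-m_u(x')\bigr)=0.\tag{4}$$

Consider a term of (4) with $z\ne x$. The choices $z\in C$ and $x'\notin C$ differ in fewer than $|J|$ coordinates. By minimality they weakly clash at some $u\ne t$. This $u$ lies in $J$, and $\{z_u,x'_u\}=\{x_u,x'_u\}$. So $m_u(z)=m_u(x')$, and the term vanishes.

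Therefore the term with $z=x$ vanishes too. This means that $m_u(x)=m_u(x')$ for some $u\in J\setminus\{t\}$. So $x$ and $x'$ weakly clash at $u$, a contradiction. □

Now fix a proper context $C$ with trial $t$. Give each choice the labels

$$\lambda_t(x)=\bigl(p_t^x,\ [x\in C]\bigr),\qquad\qquad\lambda_u(x)=p_u^x\quad(u\ne t),$$

where $[x\in C]$ is a truth value. We say that $x,x'$ *strongly clash at* $u$ if $x_u\ne x'_u$ and $\lambda_u(x)=\lambda_u(x')$. A strong clash is also a weak clash.

If $\lambda_u(x)\ne\lambda_u(x')$, then some proper context with trial $u$ contains exactly one of $x$ and $x'$. It is either $C$ itself or a context given by (F1). So Lemma 4 yields a third fact.

**(F3)** *If $\lambda_u(x)\ne\lambda_u(x')$, then $x$ and $x'$ weakly clash at some trial other than $u$. In particular, changing only the coordinate $x_u$ does not change $\lambda_u(x)$.*

**Lemma 5** [Strong clashes]
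*Any two distinct choices strongly clash at some trial.*

**Proof:** For $H\subseteq T$, an *$H$-clash at $u$* means a strong clash if $u\in H$, and a weak clash otherwise. We show by induction on $|H|$ that, for every $H$ containing $t$, any two distinct choices have an $H$-clash. The case $H=T$ is the lemma.

*Base case.* Let $H=\{t\}$ and $x\ne x'$. Put $u=t$ if $x_t\ne x'_t$, and otherwise let $u$ be any trial with $x_u\ne x'_u$. If $\lambda_u(x)=\lambda_u(x')$, there is a strong clash at $u$. If not, (F3) gives a weak clash at some $u'\ne u$, and $u'\ne t$ by the choice of $u$. Either way there is an $H$-clash.

*Induction step.* Assume the claim for $H$, and let $H'=H\cup\{i\}$ with $i\notin H$. Suppose that some distinct $x,x'$ have no $H'$-clash. Choose them so that $J=\{u:x_u\ne x'_u\}$ is smallest. We will construct a pair with no $H$-clash.

The choices $x,x'$ have an $H$-clash, which can only be at $i$. So $i\in J$. The distributions $\alpha=p_i^x$ and $\beta=p_i^{x'}$ are different, since there is no strong clash at $i$. The weak clash gives

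$$\frac{\alpha(x_i)}{\beta(x_i)}=\frac{\alpha(x'_i)}{\beta(x'_i)}=:\rho.$$

Distinct probability distributions are not proportional, so there is $y\in D_i$ with

$$\alpha(y)/\beta(y)\ne\rho.\tag{5}$$

In particular $y\notin\{x_i,x'_i\}$. Put $J'=J\setminus\{i\}$ and

$$Q_y=\bigl\{z:\ z_i=y,\text{ and }z_u\in\{x_u,x'_u\}\text{ for all }u\ne i\bigr\}.$$

For $u\in J'$ and $z\in Q_y\cup\{x,x'\}$, define

$$\ell_u(z)=\begin{cases}\lambda_u(z)&\text{if }u\in H,\\ p_u^z(\cdot\mid\{x_u,x'_u\})&\text{otherwise.}\end{cases}$$

Two such choices have an $H'$-clash at $u\in J'$ exactly when they have different $u$-coordinates and the same value of $\ell_u$.

It follows that $\ell_u(x)\ne\ell_u(x')$ for all $u\in J'$. So for each $u\in J'$ we can choose a function $g_u$ from the values of $\ell_u$ to $\{x_u,x'_u\}$ such that both $z=x$ and $z=x'$ satisfy

$$z_u=g_u(\ell_u(z))\quad\text{for all }u\in J'.\tag{6}$$

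We claim that (6) also has a solution in $Q_y$. Apply Lemma 2 with one index $(u,\ell)$ for each $u\in J'$ and each value $\ell$ of $\ell_u$, the corresponding set being $\{x_u,x'_u\}$. Each $z\in Q_y$ defines the partial assignment $(u,\ell_u(z))\mapsto z_u$, for $u\in J'$.

- Two distinct members of $Q_y$ differ only within $J'$. By the minimality of $J$ they have an $H'$-clash, necessarily in $J'$. This is condition (a).
- There are $2^{|J'|}$ partial assignments, each defined on $|J'|$ indices. This gives condition (b).

So the total assignment $(u,\ell)\mapsto g_u(\ell)$ extends one of them, which proves the claim.

Let $z\in Q_y$ satisfy (6). Two solutions of (6) with the same value of $\ell_u$ have the same $u$-coordinate. Also $z$, $x$ and $x'$ coincide outside $J$. Hence $z$ has no $H'$-clash with $x$ or with $x'$ at any trial other than $i$.

The distribution $p_i^z$ differs from at least one of $\alpha$ and $\beta$. The roles of $x$ and $x'$ are symmetric, so assume $p_i^z\ne\alpha$. Then $x$ and $z$ have no $H'$-clash at all. They are distinct and differ only within $J$, so by minimality they differ on all of $J$. Thus $z$ and $x'$ differ only at $i$, and (F3) gives $p_i^z=\beta$.

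By (5), the choices $x$ and $z$ do not weakly clash at $i$. At every other trial, $H$-clashes and $H'$-clashes are the same thing. So $x$ and $z$ have no $H$-clash, contrary to the induction hypothesis. □

**Proof of Theorem 2:** One direction is Theorem 1. For the other, let $\Pi$ be determinate and stably coherent. Let $r$ fire in worlds $W$ and $W'$, and let a proper pr-atom for $r$ apply in $W$ but not in $W'$. Let $C$ be the context of this pr-atom containing $W$, and let $t$ be its trial.

Pick choices $x$ and $x'$, agreeing with $W$ and $W'$ respectively, which coincide on every trial that does not occur in both worlds. This is possible because each such coordinate is constrained by at most one of the two worlds. Then $x\in C$ and $x'\notin C$.

By Lemma 5, applied with this context $C$, the two choices strongly clash at some trial $u$. We have $u\ne t$, since $\lambda_t(x)\ne\lambda_t(x')$. Since $x_u\ne x'_u$, the trial $u$ occurs in both worlds. Therefore

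$$\pi_u^W=\pi_u^{W'}\qquad\text{and}\qquad W(u)\ne W'(u).$$

The only trial of $r$ occurring in $W$ is $t$. So $u$ belongs to a rule other than $r$, and the worlds clash at that rule. □

**Proof of Theorem 3:** By Theorems 1 and 2, it suffices to derive determinacy from stable coherency. Let $N(x)$ be the number of worlds agreeing with $x$. We have $N\le1$ by hypothesis. Since $\Omega\ne\emptyset$, some choice has $N(x)=1$. It is therefore enough to show that $N(x)$ does not depend on any single coordinate $x_t$.

Let $|D_t|\ge2$, let $a$ be the attribute term of $t$, and let $y$ be the outcome given by Definition 10. By Condition 2, the worlds in which $t$ occurs are partitioned by those contexts of pr-atoms with head $a=y$ which have trial $t$. All these contexts are proper.

Fix a choice $x$, and apply Lemma 3 to each of these contexts, with $R_u=\{x_u\}$ for all $u$. Then $A(w)$ counts the worlds of the context which agree with $x$ after $x_t$ is replaced by $w$. This count does not depend on $w$. For worlds in which $t$ does not occur, agreement does not depend on $x_t$ either. Summing gives the claim. □

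### 7.3 Actions and complexity

**Proof of Corollary 1:** In a Boolean network program all causal probabilities lie in $(0,1)$. So there is one trial for each random attribute term, and the program is determinate. A restriction $R$ amounts to an assignment $I$ to some of these terms, and always $\hat\mu^R(\Omega)>0$.

No random attribute term occurs in the head of a regular rule. By the splitting set theorem (Lifschitz and Turner 1994), the possible worlds of $\Pi\cup do(I)$ are therefore those of $\Pi$ which satisfy $I$, apart from the atoms recording the actions. Each term set by $I$ contributes the same factor to every world. Thus $P_{\Pi\cup do(I)}$ is the normalization of $\hat\mu^R$.

A pr-atom for a Boolean term $a$ determines the whole distribution of $a$. So its only context, if it has one, is the set of worlds satisfying its body. If $I$ sets $a$, equation (1) holds trivially. Otherwise it is the equation of the corollary. The result now follows from Theorem 2. □

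**Proof of Proposition 2:** A failure of separation is witnessed by a pr-atom and two assignments to the random attribute terms. With an acyclic regular part, the two worlds and their distributions can be computed in polynomial time. So separation is in coNP.

For hardness, take Boolean circuits $F$ and $G$ with inputs $c_1,\dots,c_n$. Declare $a,c_1,\dots,c_n$ random, define atoms $f$ and $g$ by acyclic rules which evaluate the circuits, and add

$$b\leftarrow a,f.\qquad b\leftarrow\neg a,g.\qquad pr(a\mid_c b)=1/2.$$

All $2^{n+1}$ worlds have equal probability. The worlds satisfying $b,a$ correspond to the satisfying assignments of $F$, and those satisfying $b,\neg a$ to the satisfying assignments of $G$. So the program is coherent exactly when the two counts are equal. This proves $\mathrm{C_=P}$-hardness.

By Toda (1991) and Torán (1991),

$$\mathrm{PH}\subseteq\mathrm{P}^{\mathrm{PP}}\subseteq\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{C_=P}}.$$

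So if coherency were in $\Sigma_k^p$, the hierarchy would collapse to $\Sigma_{k+1}^p$.

Finally, let $G$ be constantly false. If $F$ is unsatisfiable, no world satisfies $b$, and the program is separated. Otherwise two worlds with the same values of $c_1,\dots,c_n$ disagree on $b$, and it is not separated. Hence separation is coNP-hard. □
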